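# THE PRICE OF AVOIDING AN EXHAUSTIVE SEARCH IN VARIABLE SELECTION BY BLINDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blinding looks for a few of the $p$ original variables from which the principal components can be predicted nonparametrically. Finding the best $k$ variables by enumeration takes about $p^k$ steps. We determine the worst-case loss of a faster method that may keep $\rho k$ variables. Suppose that each variable takes at most $q$ values in $[-1,1]$. Then a random subset has expected excess error at most $p\,\Phi(\rho^{-1}\log q)$, where $\Phi$ is the inverse of the capacity of the binary symmetric channel, written as a function of the squared correlation. Under the randomized Exponential Time Hypothesis, no algorithm running in time $f(k)p^{O(1)}$ guarantees a smaller constant, even with $O(k)$ components. For searches that only examine about $p^{\alpha k}$ small subsets, each with an exponentially small adversarial error, we prove unconditionally that the optimal constant as $k\to\infty$ is $\Phi((1-\alpha)\log q/(\rho-\alpha))$. For bounded real variables with Lipschitz regression functions, the corresponding constant is asymptotic to $(1-\alpha)\rho^{-1}\log\rho$ as $\rho\to\infty$. We also give finite-sample bounds in which the required number of observations does not depend on $p$.

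**Mathematics Subject Classification.** 62H25, 62G08, 68Q17, 94A24.

**Keywords and phrases.** Variable selection, principal components analysis, hardness of approximation, channel capacity.

## 1. Introduction

Replacing a large set of measurements by a few of its members is an old problem in multivariate analysis [18]. When the discarded variables are predicted linearly, much is known. There are sampling guarantees [10, 13], guarantees for greedy selection under spectral conditions [5], and hardness results [7]. Linear prediction, however, cannot detect that one variable is, say, the product of two others.

Fraiman, Gimenez and Svarc [8], building on [9], dealt with such relationships by *blinding*; see also [11]. Each discarded variable is replaced by its conditional expectation given the retained ones, and a subset is judged by how little this changes the output of a fitted model. They proved that minimizing an empirical version of the criterion over all subsets of a given size is consistent for fixed $p$. They closed by observing that this enumeration is out of reach when $p$ is large, and suggested genetic, stepwise and annealing searches. What these or any other fast methods can guarantee was left open.

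The same question arises for other nonlinear selection methods, such as concrete autoencoders [1]. The guarantees that we know of depend on a prescribed family of functions [28] or on conditional independence [16]. Classical examples show that an exact optimum may require enumeration [4], but they do not measure the cost of settling for less. On the empirical side, a recent study of unsupervised methods, scored by classification and clustering, found none that significantly outperformed a random subset [22].

We answer the question for principal components of bounded variables, in terms of worst-case additive error. A method may keep $d=\lfloor\rho k\rfloor$ variables and is compared with the best $k$. For binary variables, let $\theta$ be the correlation between the input and the output of a binary symmetric channel whose capacity is $1/\rho$ bits. A random subset loses at most $\theta^2p$ on average, whatever the dependence between the variables (Theorem 3.1). Our main result is that no efficient algorithm guarantees a smaller constant, unless the randomized Exponential Time Hypothesis fails (Theorem 3.2). This holds with $O(k)$ components, and also for reconstructing the whole vector. For methods that work by approximately evaluating small subsets, we find the whole asymptotic trade-off between the number of evaluations, the number of variables kept and the error, with no complexity assumption (Theorem 3.3).

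To see why a channel capacity appears, take $k$ independent fair signs and let $\mathbf X$ consist of their $2^k-1$ nonempty products. These variables are uncorrelated, so linear prediction is useless. Yet $k+10$ of them, drawn at random, determine all the others with probability above $0.999$. Now reverse each product independently with probability $0.11$. Each variable then carries about half a bit of information on the signs, and about $2k$ variables are needed. The data may also contain $k$ clean variables that reveal the signs. We show that such variables can be hidden from every efficient method, at a negligible cost in their number.

The upper bound uses a known argument, the pinning lemma [19, 21]. In the form of a bound on excess Bayes risk it appears in Xu and Raginsky [27]. We apply it with coordinates in the role of observations, and keep track of the exact function that it yields. The new point is that this function is the computational threshold. The lower bounds combine the strong converse of channel coding [25] with constructions in the spirit of ramp secret sharing [3]. They draw on the hardness of label cover [6, 12, 17] and on soft covering [26]. The estimation result uses progressive mixtures [29] and minimax duality, as in [14].

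Section 2 contains the definitions, and Section 3 the population results. Section 4 treats estimation from a sample. Practical points are discussed in Section 5 and open questions in Section 6. The proofs are in the Appendix.

## 2. Setup: Main definitions and notation

We follow the notation of [8]. Let $\mathbf X=(X[1],\dots,X[p])$ be a random vector. For $I\subset\{1,\dots,p\}$, write $\mathbf X(I)$ for the coordinates indexed by $I$, and $\mathbf Z(I)=E(\mathbf X|\mathbf X(I))$ for the blinded vector. The output of the model is $A\mathbf X$, where $A$ is a given $l\times p$ matrix. The objective function and its optimum are

$$h(I)=E\|A\mathbf X-A\mathbf Z(I)\|^2,\qquad h_k^*=\min_{|S|\le k}h(S).$$

Thus $h(I)$ is the least mean square error of a predictor of $A\mathbf X$ based on $\mathbf X(I)$. We use the following assumptions.

**H1.** $\mathbf X$ takes values in $[-1,1]^p$.

**H2.** The probability vector $\mu$ and the number $T>0$ satisfy $\|Ax\|^2\le T\sum_i\mu_ix_i^2$ for all $x\in\mathbb R^p$.

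**HQ.** Each coordinate of $\mathbf X$ takes at most $q$ values.

In a *PCA problem*, the rows of $A$ are orthonormal eigenvectors for the $l$ largest eigenvalues of the covariance matrix. We require that $l=p$ or that the $l$th eigenvalue exceeds the next one. Then $h$ is criterion (2.7) of [8], and **H2** holds with $\mu$ uniform and $T=p$. For $l=p$ we have $h(I)=E\|\mathbf X-\mathbf Z(I)\|^2$. In linear regression $A=\beta'$, and **H2** holds with $\mu_i=|\beta_i|/\|\beta\|_1$ and $T=\|\beta\|_1^2$.

For real variables we replace **HQ** by a smoothness condition on the competing subsets only. Call $S$ *$L$-smooth* if $E(A\mathbf X|\mathbf X(S))=g(\mathbf X(S))$ for a function $g$ on $[-1,1]^S$ with

$$\|g(z)-g(z')\|\le L\sqrt T\,\|z-z'\|_\infty .$$

Let $h^*_{k,L}$ be the minimum of $h(S)$ over the $L$-smooth sets with $|S|\le k$.

Logarithms are natural, $H$ denotes entropy and $\mathsf I$ denotes mutual information. For a random variable $W$ with finitely many values, defined jointly with $\mathbf X$, put

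$$D(W)=E\|A\mathbf X-E(A\mathbf X|W)\|^2 .$$

For $0\le v\le1$, let

$$\Psi(v)=\frac{1+\sqrt v}{2}\log(1+\sqrt v)+\frac{1-\sqrt v}{2}\log(1-\sqrt v)=\sum_{j\ge1}\frac{v^j}{2j(2j-1)}.$$

A random sign with mean $\theta$ has entropy $\log2-\Psi(\theta^2)$. Hence $\Psi(\theta^2)$ is the capacity of the channel that multiplies its input by such a sign. Define $\Phi=\Psi^{-1}$ on $[0,\log2]$, and $\Phi=1$ beyond $\log 2$. The function $\Phi$ is concave and nondecreasing, $\Phi(x)\le2x$, and $\Phi(x)\sim2x$ as $x\to0$.

Lastly, we define the selection procedure. Let $J_r$ be the set of indices obtained in $r$ independent draws from $\mu$. Given $0\le s\le k\le\min(d,p)$, draw $J_{d-s}$ and set

$$\hat I_{d,s}=J_{d-s}\cup\hat S,\qquad \hat S\in\operatorname*{argmin}_{|S|=s}h(J_{d-s}\cup S).$$

This takes at most $p^s$ evaluations of $h$. When $s=0$ there is no search.

## 3. Population results

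**Theorem 3.1.** *Assume* **H1** *and* **H2**.

(a) *For every set $S_0$, every $r\ge0$ and every $W$ with finitely many values,*
$$E\,h(S_0\cup J_r)\le D(W)+T\,\Phi\Big(\frac{\mathsf I(W;\mathbf X\,|\,\mathbf X(S_0))}{r+1}\Big).$$

(b) *Under* **HQ**,
$$E\,h(\hat I_{d,s})\le h_k^*+T\,\Phi\Big(\frac{(k-s)\log q}{d-s+1}\Big).$$

(c) *Without* **HQ**, *for every $L>0$ and every integer $q\ge1$,*
$$E\,h(\hat I_{d,s})\le h_{k,L}^*+\frac{TL^2}{q^2}+T\,\Phi\Big(\frac{(k-s)\log q}{d-s+1}\Big).$$

In a PCA problem satisfying **H1** and **HQ**, a set of $\lfloor\rho k\rfloor$ uniform draws therefore satisfies

$$|\hat I|\le\rho k,\qquad E\,h(\hat I)\le h_k^*+c\,p, \tag{3.1}$$

with $c=\Phi(\rho^{-1}\log q)$. We now show that an efficient algorithm cannot lower this constant.

A *selection algorithm* is a randomized algorithm that receives $k$ and the projection $A'A$, and may draw independent observations of $\mathbf X$. We use two standard hypotheses, both for randomized algorithms. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $O(2^{\delta n})$. Gap-ETH states the same for distinguishing satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses [17, Conj. 2].

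**Theorem 3.2.** *Fix an integer $q\ge2$, a rational $\rho\ge1$ and $0\le c<\Phi(\rho^{-1}\log q)$. There is a constant $C_0$ with the following property. Suppose that a selection algorithm satisfies* (3.1) *for all large $k$, in all PCA problems with* **H1**, **HQ** *and $l\le C_0k$. Then, for any computable function $f$,*

(a) *under ETH it does not run in time $f(k)p^{O(1)}$;*

(b) *under Gap-ETH it does not run in time $f(k)p^{o(k)}$.*

*The same holds with $l=p$ in place of $l\le C_0k$.*

Under Gap-ETH, then, any improvement of the constant costs a fixed power of the time of an exhaustive search.

To study intermediate budgets, fix $\rho\ge1$ and $0\le\alpha<1$, and put $d=\lfloor\rho k\rfloor$ and $s=\lfloor\alpha k\rfloor$. A *search of order $s$ with tolerance $\tau$* is a randomized procedure of the following kind.

- It knows $p$, $k$ and $A$, and has unlimited computing power.
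- It adaptively submits at most $p^{s+1/2}$ sets $J$, each of size at most $\max(d,p^{1/(4k)})$.
- For each $J$ it receives a probability law on $A[-1,1]^p\times[-1,1]^J$. Any law within total variation distance $\tau$ of that of $(A\mathbf X,\mathbf X(J))$ is an admissible answer.
- It returns a set $\hat I$ with $|\hat I|\le d$.

The errors are adversarial, as in the statistical query model [15]. Each answer determines $h(J)$ within $4T\tau$. The model thus includes stepwise, genetic and annealing searches over small subsets.

**Theorem 3.3.** *Fix $q\ge2$, $\rho\ge1$ and $0\le\alpha<1$, and let*
$$\Pi=\Phi\Big(\frac{(1-\alpha)\log q}{\rho-\alpha}\Big).$$

(a) *In every PCA problem with* **H1** *and* **HQ**, *the procedure $\hat I_{d,s}$, run as a search of order $s$ with tolerance $\tau$, has expected error at most $h_k^*+(\Pi+8\tau+o(1))p$. The term $o(1)$ tends to zero as $k\to\infty$, uniformly over the problems.*

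(b) *For every $0\le c<\Pi$ there are $\delta,C_0>0$ such that the following holds for each large $k$ and infinitely many $p$. For every search of order $s$ with tolerance $e^{-\delta k}$, there are a PCA problem with* **H1**, **HQ** *and $l\le C_0k$, and admissible answers, for which $E\,h(\hat I)>h_k^*+cp$.*

For real variables the trade-off is simpler. The error decreases linearly in the exponent of the search budget.

**Corollary 3.4.** *Fix $L>0$, $0\le\alpha<1$ and $0<\varepsilon<1$. Let $\rho$ be sufficiently large, and put $c_\pm=(1\pm\varepsilon)(1-\alpha)\rho^{-1}\log\rho$.*

(a) *Under* **H1** *and* **H2**, *$E\,h(\hat I_{d,s})\le h^*_{k,L}+c_+T$ for all large $k$.*

(b) *If* **HQ** *is dropped and $h_k^*$ is replaced by $h^*_{k,L}$, then the conclusion of Theorem 3.3(b) holds with $c=c_-$. So does that of Theorem 3.2, when $\alpha=0$ and $\rho$ is rational.*

**Remark 3.5.** Exact answers leave the threshold unchanged in the limit $\alpha\to0$, at least for prime $q$. For such $q$, Theorem 3.3(b) holds with tolerance zero if $\Pi$ is replaced by $\Phi\big(\rho^{-1}[(1-\alpha)\log q-H_2(\alpha)]_+\big)$, where $H_2(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

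## 4. Empirical versions

Keeping $d$ variables instead of $k$ seems to aggravate the curse of dimensionality. We show that it need not do so.

Let $\mathbf X_1,\dots,\mathbf X_n,\mathbf X$ be iid. The matrix $A$ is regarded as fixed; it may have been fitted on an independent sample. Draw $i_1,\dots,i_d$ independently from $\mu$. A *reconstruction* $\hat F$ is a possibly randomized function of the sample, the indices and $X[i_1],\dots,X[i_d]$. Its risk is $\mathcal R(\hat F)=E\|A\mathbf X-\hat F\|^2$, where the expectation is over all these quantities.

One simple reconstruction is a histogram of signs. Round each selected coordinate of each observation, independently, to a random sign whose mean is that coordinate. This gives $\mathbf B_1,\dots,\mathbf B_n,\mathbf B\in\{-1,1\}^d$. Put

$$\hat F_0=\frac{\sum_{j=1}^n A\mathbf X_j\,1\{\mathbf B_j=\mathbf B\}}{1+\sum_{j=1}^n1\{\mathbf B_j=\mathbf B\}} .$$

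**Theorem 4.1.** *Assume* **H1** *and* **H2**, *and let $N\ge1$ be an integer. There is a reconstruction $\hat F_N$, not depending on the law of $\mathbf X$, such that for every $W$ with at most $N$ values,*

$$\mathcal R(\hat F_N)\le D(W)+T\,\Phi\Big(\frac{\log N}{d+1}\Big)+TN\,\frac{1+\log(n+1)}{n+1}. \tag{4.1}$$

*The histogram $\hat F_0$ satisfies the same inequality with the last term replaced by $T2^d/(n+1)$.*

Under **HQ** we may take $N=q^k$ and $D(W)=h_k^*$. Apart from the logarithm, the last term is then the usual bound for a histogram on the best $k$ variables, were they known.

For real variables, take $N=q^k$ with $q=\lfloor(n/\log n)^{1/(k+2)}\rfloor$, and use (A.3) below. For $n\ge3$ this gives

$$\mathcal R(\hat F_N)\le h^*_{k,L}+T\Big[(4L^2+2)\Big(\frac{\log n}{n}\Big)^{2/(k+2)}+\frac{2\log n}{d+1}\Big].$$

The exponent is that of Lipschitz regression in dimension $k$, and the bracket does not involve $p$. We do not claim that $\hat F_N$ can be computed efficiently.

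## 5. Practical considerations

The first point is how many variables to keep. Under the assumptions of Theorem 3.1(b), an expected excess error of at most $\varepsilon T$ is reached without search once $d+1\ge k\log q/\Psi(\varepsilon)$. For small $\varepsilon$ this is about $2k\varepsilon^{-1}\log q$. Table 1 shows that searching for half of the $k$ variables, at a cost of $p^{k/2}$ evaluations, gains slightly less in the worst case than doubling $d$.

TABLE 1. The constant $\Pi$ for binary variables.

| $\rho$ | 2 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| $\alpha=0$ | 0.608 | 0.264 | 0.135 | 0.069 | 0.028 |
| $\alpha=1/2$ | 0.425 | 0.150 | 0.072 | 0.035 | 0.014 |

The second point is the scale. In PCA the error is measured against $p$, the total variance of $p$ balanced signs. The bounds are informative when the retained components have variance of that order.

The third point is the number of components. Let $A_i$ be the $i$th column of $A$. Given $\mathbf X$, the linear predictor $d^{-1}\sum_{j\le d}A_{i_j}X[i_j]/\mu_{i_j}$ is unbiased for $A\mathbf X$. Its variance is at most $d^{-1}\sum_{\mu_i>0}\|A_i\|^2/\mu_i$, and by **H2** this is at most $Tl/d$. This classical sampling argument (*cf.* [10]) gives $E\,h(J_d)\le Tl/d$. So our lower bounds cannot hold with $l=o(k)$. In particular, they do not apply to regression with a single response.

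## 6. Concluding remarks

For principal components of bounded discrete variables, the worst-case cost of giving up the exhaustive search is set by a channel capacity. Under ETH, random selection has the best additive guarantee among efficient methods. Among searches with a prescribed budget and tolerance, it is asymptotically optimal to enumerate as many variables as the budget allows and to draw the rest at random.

These are worst-case statements, and a search may do much better on a given data set. By including a random subset among its candidates, it inherits the guarantee of Theorem 3.1.

We leave two questions open. One is whether the formula of Theorem 3.3 for $\alpha>0$ holds for all algorithms. The other is whether (4.1) can be attained in polynomial time.

## Appendix A.

### A.1. Proof of Theorem 3.1

Let $B$ be a random sign and put $V=E(B|W)$. The function $\Psi$ is convex and vanishes at $0$, so it is superadditive. Hence

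$$\mathsf I(W;B)=E\Psi(V^2)-\Psi((EV)^2)\ge\Psi(EV^2)-\Psi((EV)^2)\ge\Psi(\operatorname{Var}V). \tag{A.1}$$

Let $i_1,\dots,i_{r+1}$ be iid with law $\mu$, independent of $(\mathbf X,W)$. Given all these variables, let the $B_j$ be independent signs with means $X[i_j]$. Put $O_j=(i_j,B_j)$ and

$$\mathcal F_j=\sigma(\mathbf X(S_0),O_1,\dots,O_j),\qquad \mathbf m_j=E(\mathbf X|\mathcal F_j),\qquad \mathbf m_j'=E(\mathbf X|\mathcal F_j,W).$$

Write $\iota_j=H(W|\mathcal F_j)-H(W|\mathcal F_{j+1})$ and $R=\mathsf I(W;\mathbf X|\mathbf X(S_0))$. The $O_j$ are conditionally independent of $W$ given $\mathbf X$, so $\sum_{j=0}^r\iota_j\le R$. Fix $j\le r$ with $\iota_j\le R/(r+1)$. By orthogonality and **H2**,

$$\begin{aligned}E\|A(\mathbf X-\mathbf m_j)\|^2&=E\|A(\mathbf X-\mathbf m_j')\|^2+E\|A(\mathbf m_j'-\mathbf m_j)\|^2\\&\le D(W)+T\,E\big(m_j'[i_{j+1}]-m_j[i_{j+1}]\big)^2 .\end{aligned}$$

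Given $\mathcal F_j$ and $i_{j+1}$, the sign $B_{j+1}$ has mean $m_j[i_{j+1}]$. Given also $W$, it has mean $m_j'[i_{j+1}]$. Moreover $\mathsf I(W;B_{j+1}|\mathcal F_j,i_{j+1})=\iota_j$. Applying (A.1) conditionally, and then Jensen's inequality to $\Phi$, we bound the last expectation by $\Phi(\iota_j)$. Since $\mathcal F_j\subset\mathcal F_r$,

$$E\|A\mathbf X-E(A\mathbf X|\mathcal F_r)\|^2\le D(W)+T\,\Phi\big(R/(r+1)\big). \tag{A.2}$$

Given the indices, the signs $B_1,\dots,B_r$ are generated from $\mathbf X(J_r)$ and independent randomness. So the left side is at least $E\,h(S_0\cup J_r)$, which proves (a).

For (b), let $S$ attain $h_k^*$, and choose $S_0$ with $|S_0|=s$ and $|S\setminus S_0|\le k-s$. Then $h(\hat I_{d,s})\le h(S_0\cup J_{d-s})$. Apply (a) to $W=\mathbf X(S)$, for which $H(W|\mathbf X(S_0))\le(k-s)\log q$.

For (c), let $S$ attain $h^*_{k,L}$, with regression function $g$. Cut $[-1,1]$ into $q$ equal intervals, and let $W$ be the centre of the resulting cell that contains $\mathbf X(S)$. The same entropy bound holds, and

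$$D(W)\le E\|A\mathbf X-g(W)\|^2\le h^*_{k,L}+TL^2/q^2 . \tag{A.3}$$

Again (a) applies. □

### A.2. Two lemmas

The first lemma is the strong converse [25], with side information.

**Lemma A.1.** *Let $M$ be uniform on $\{0,1\}^b$, and let $\Lambda$ be a function of $M$ with at most $Q$ values. Consider at most $d$ observations $O_j=x_j(M)+\xi_j$ in finite abelian groups $\mathbb G_j$, where $M$ and the $\xi_j\sim\nu_j$ are independent. Suppose that each $\log(|\mathbb G_j|\nu_j(\xi_j))$ has mean at most $C$ and variance at most $v$, where $C,v\ge0$. If $b\log2-dC-\log Q\ge2y>0$, then any guess of $M$ from $(\Lambda,(O_j)_j)$ is correct with probability at most $dv/y^2+e^{-y}$.*

*Proof.* By Chebyshev's inequality, the event $\prod_j|\mathbb G_j|\nu_j(\xi_j)\le e^{dC+y}$ fails with probability at most $dv/y^2$. We may assume that the guess is deterministic. There are at most $Q\prod_j|\mathbb G_j|$ possible observations. For each of them, a correct guess determines $M$ and all the $\xi_j$. On the event above, such an outcome has probability at most $2^{-b}e^{dC+y}/\prod_j|\mathbb G_j|$. The sum is at most $Q2^{-b}e^{dC+y}\le e^{-y}$. □

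The second lemma turns the recovery of $M$ into a PCA problem. Fix rationals $\theta,\varepsilon\in(0,1)$, and put $l=\lceil2b/\varepsilon^2\rceil$. For large $b$ there are distinct nontrivial characters $\chi_1,\dots,\chi_l$ of the group $\{0,1\}^b$ with

$$\frac1l\sum_{j=1}^l\chi_j(z)\le\varepsilon\quad\text{for all }z\ne0 \tag{A.4}$$

(a small-bias set [20]). Indeed, by Hoeffding's inequality, independent uniform characters violate (A.4) with probability at most $2^be^{-b}$. They include a repetition or the trivial character with probability at most $l^22^{-b}$.

Let $M$ be uniform on $\{0,1\}^b$. Let $\mathbf G\in[-1,1]^{p_0}$ be a random vector each of whose coordinates, *taken alone*, is independent of $M$. Put $m=\lceil(p_0+b)/\theta^2\rceil$ and

$$Y_{j,r}=\chi_j(M)\,e_{j,r}\quad(j\le l,\ r\le m),\qquad \mathbf X=(\mathbf G,\mathbf Y),\qquad p=p_0+lm. \tag{A.5}$$

Here the $e_{j,r}$ are iid signs with mean $\theta$, independent of $(M,\mathbf G)$. Each $Y_{j,r}$ is an observation as in Lemma A.1, in the group $\{-1,1\}$, with $C=\Psi(\theta^2)$. Define

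$$\gamma(I)=E\max_zP(M=z|\mathbf X(I)),\qquad V(I)=\frac1l\sum_{j=1}^lE\operatorname{Var}(\chi_j(M)|\mathbf X(I)).$$

Thus $\gamma(I)$ is the largest probability of guessing $M$ from $\mathbf X(I)$.

**Lemma A.2.** *The variables $U_j=m^{-1/2}\sum_rY_{j,r}$, $j\le l$, are the first $l$ principal components of $\mathbf X$, and the next eigenvalue is strictly smaller. For this PCA problem, as $b\to\infty$ and uniformly over $\mathbf G$ and $|I|=O(b)$,*

$$h(I)/p=\theta^2V(I)+o(1). \tag{A.6}$$

*If all $p$ components are retained,* (A.6) *holds with $1-\theta^2$ added to the right side. Moreover,*

$$1-\varepsilon-\gamma(I)\le V(I)\le4(1-\gamma(I)). \tag{A.7}$$

*Proof.* The covariance matrix is block diagonal, with one block for $\mathbf G$ and one for each $j$. The first block has trace at most $p_0$. Block $j$ has the eigenvalue $1+(m-1)\theta^2>p_0$ on the constant vector, and its other eigenvalues equal $1-\theta^2$. This proves the first claim.

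The number $\sqrt{h(I)}$ is the $L^2$ distance from $(U_j)_j$ to the space of functions of $\mathbf X(I)$. The vector $(U_j)_j$ is within $L^2$ distance $\sqrt l$ of $\sqrt m\,\theta(\chi_j(M))_j$. Hence

$$\big|\sqrt{h(I)/(lm)}-\theta\sqrt{V(I)}\big|\le m^{-1/2}.$$

As $m\to\infty$ and $lm/p\to1$, (A.6) follows. If all components are retained, each unselected $Y_{j,r}$ contributes $1-\theta^2+\theta^2E\operatorname{Var}(\chi_j(M)|\mathbf X(I))$ to $h(I)$. The other variables contribute at most $p_0+|I|=o(p)$.

Let $M'$ be a conditionally independent copy of $M$ given $\mathbf X(I)$. By (A.4),

$$1-V(I)=E\,\frac1l\sum_j\chi_j(M\oplus M')\le\varepsilon+P(M=M')\le\varepsilon+\gamma(I).$$

For the upper bound in (A.7), predict $\chi_j(M)$ by the value of $\chi_j$ at the best guess of $M$. □

From now on we identify $\mathbb Z_q$ with the grid $\{-1+2j/(q-1):0\le j<q\}$. All the vectors constructed below then satisfy **H1** and **HQ**.

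### A.3. Proof of Theorem 3.2

*Step 1. A hard problem.* A *$t$-system* consists of:

- a set $U$ of $K$ elements, with finite label sets $\Sigma_u$, $u\in U$;
- an index set $\Omega$ with $\log_2|\Omega|\le\sqrt K$;
- for each $\omega\in\Omega$, a partition of $U$ into blocks of size $t$, and maps $\pi_{\omega,u}$ defined on $\Sigma_u$.

Its size is $n_0=\sum_u|\Sigma_u|$. It is *satisfiable* if some labelling $\sigma\in\prod_u\Sigma_u$ makes $\pi_{\omega,u}(\sigma_u)$ constant on every block of every $\omega$.

Let $I$ be a set of pairs $(u,a)$ with $a\in\Sigma_u$. A block of $\omega$ is *matched* by $I$ if there are $(u,a),(u',a')\in I$, with $u\ne u'$ in the block, such that $\pi_{\omega,u}(a)=\pi_{\omega,u'}(a')$. Let $\operatorname{mat}(I)$ be the proportion of matched blocks, averaged over $\omega$. The system is *$\delta$-sound* if $\operatorname{mat}(\{(u,\sigma_u):u\in U\})\le\delta$ for every labelling $\sigma$.

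**Claim.** *Fix $t\ge2$ and $\delta>0$. No randomized algorithm distinguishes satisfiable from $\delta$-sound $t$-systems, for all large $K$, in time $f(K)n_0^{o(K)}$ under Gap-ETH, or in time $f(K)n_0^{O(1)}$ under ETH.*

For Gap-ETH we use [17, Thm. 9], whose instances are described in [17, Def. 2]. They have a map $\pi_{v,u}$ on $\Sigma_u$ for every $t$-subset $v$ of $U$ and every $u\in v$. The theorem excludes time $f(|U|)\,\mathrm{size}^{o(|U|)}$ for distinguishing two cases. In the first, some labelling makes all $t$ values agree on every $v$. In the second, every labelling makes two values agree on less than a fraction $\delta/2$ of the sets $v$.

Instances with bounded $|U|$ are solved by enumeration. Otherwise, delete fewer than $t$ elements so that $t$ divides $K=|U|$. For large $K$ this at most doubles the fraction. By Baranyai's theorem [2], the $t$-subsets of $U$ split into $\binom{K-1}{t-1}\le2^{\sqrt K}$ partitions of $U$. These can be found in time depending only on $K$, and they form the required system.

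For ETH we use projection games. Such a game is a simple bipartite graph with a label set at each vertex and a map $\pi_e$ on each edge $e=(y,v)$. Its value is the largest fraction of edges with $\pi_e(\sigma_y)=\sigma_v$ under a labelling $\sigma$. For every $\delta'>0$, ETH excludes time $f(\#\text{edges})\,\mathrm{size}^{O(1)}$ for distinguishing value $1$ from value at most $\delta'$. This follows from the constant-gap hardness of binary constraint satisfaction [12, Thm. 1.2], by passing to the constraint–variable game and applying the alphabet-independent parallel repetition theorem [23]. Take $\delta'=\delta/t^2$.

Draw a right vertex $v$ with probability proportional to its degree, and then $t$ independent uniform edges $e_j=(y_j,v)$. If the value is at most $\delta'$, every labelling of the left vertices satisfies

$$P\big(\pi_{e_1}(\sigma_{y_1})=\pi_{e_2}(\sigma_{y_2})\big)\le E\max_zP\big(\pi_{e_1}(\sigma_{y_1})=z\,|\,v\big)\le\delta'. \tag{A.8}$$

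Write a finite list of $t$-tuples of edges whose frequencies are exactly their probabilities. Let $U$ be the set of all positions in these tuples. Position $u$ carries an edge $e(u)$ with left end $y(u)$, and receives the label set of $y(u)$. Arrange in a cycle each class of positions with the same left end. Let $\Omega$ consist of the permutations of $U$ that rotate each cycle. The blocks of $\omega$ are the images of the tuples under $\omega$, and $\pi_{\omega,\omega(u)}=\pi_{e(u)}$.

We have $|\Omega|\le K^{\#\text{edges}}$. After repeating the list a number of times that depends only on the number of edges, $K$ is large and $|\Omega|\le2^{\sqrt K}$. A game of value $1$ gives a satisfiable system.

For soundness, fix a labelling of $U$. Let $\sigma^*$ give each left vertex, independently, the label of a uniform position in its class. Consider two positions $u,u'$ of a tuple, and a uniform $\omega$. If $y(u)\ne y(u')$, the projected labels of $\omega(u)$ and $\omega(u')$ agree with the same probability as under $\sigma^*$. If $y(u)=y(u')$, then $e(u)=e(u')$ and agreement under $\sigma^*$ is certain. By (A.8), the proportion of matched blocks is at most $\binom t2\delta'\le\delta$. The claim is proved.

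*Step 2. The distribution.* Choose a rational $\theta\in(0,1)$ with $c<\theta^2<\Phi(\rho^{-1}\log q)$, and put $C=\Psi(\theta^2)$. Then $\rho C<\log q$. Choose a rational $\varepsilon>0$ and an integer $t\ge2$ with

$$c+4\varepsilon\le\theta^2,\qquad(1-1/t-\varepsilon)\log q>\rho C. \tag{A.9}$$

Put $r_0=\lceil4\rho t/\varepsilon^2\rceil$ and $\delta=\varepsilon^2/(2r_0^2)$. Given a $t$-system with $K$ large, let

$$k=K+\lceil\log_2|\Omega|\rceil=(1+o(1))K,\qquad d=\lfloor\rho k\rfloor,\qquad b=\lfloor(1-1/t)K\log_2q\rfloor.$$

For each $\omega$, fix an injection $x^\omega:\{0,1\}^b\to\mathbb Z_q^U$ whose values vanish at the first element of every block.

Draw $M$ and $\omega$ independently and uniformly. For every block $v$ of $\omega$ and every possible projected label $z$, draw an independent uniform mask $\zeta_{v,z}\in\mathbb Z_q$. Let $\mathbf G$ consist of the binary digits of $\omega$, coded as signs, and the variables

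$$G_{u,a}=x_u^\omega(M)+\zeta_{v,\pi_{\omega,u}(a)},\qquad u\in U,\ a\in\Sigma_u,$$

where $v$ is the block of $\omega$ containing $u$. Each coordinate of $\mathbf G$ is independent of $M$. Define $\mathbf X$ by (A.5). Then $l=O(k)$ and $p=O(kn_0)$. We can compute $A'A$ and generate an observation in expected time $f_1(K)n_0^{O(1)}$, for a computable $f_1$. For a set $I$ of coordinates, $\operatorname{mat}(I)$ refers to the pairs $(u,a)$ that it contains.

*Step 3. A satisfiable system has a good subset.* Let $\sigma$ be a satisfying labelling. Let $S$ consist of the digits of $\omega$ and the variables $G_{u,\sigma_u}$, so that $|S|=k$. Within a block these variables share one mask, and the first of them equals that mask. Hence $\mathbf X(S)$ determines $x^\omega(M)$, and so $M$. Therefore $V(S)=0$.

*Step 4. A subset with few matches explains little.* Let $|I|\le d$ and $\operatorname{mat}(I)\le\varepsilon^2$. With probability at least $1-\varepsilon$ over $\omega$, the matched blocks contain at most $\varepsilon K$ elements. Condition on such an $\omega$, and let $\Lambda$ be the restriction of $x^\omega(M)$ to those elements.

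In an unmatched block, each mask occurring in $\mathbf X(I)$ is used by a single element $u$. The selected variables of that block are thus copies of independent uniform variables, whatever $M$ is. Different blocks have independent masks. Consequently the selected coordinates of $\mathbf G$ can be generated from $\Lambda$ and randomness independent of $(M,\mathbf Y)$.

Apply Lemma A.1 to $\Lambda$ and the selected coordinates of $\mathbf Y$, with $Q=q^{\varepsilon K}$. By (A.9) we may take $y$ proportional to $K$. It follows that $\gamma(I)\le\varepsilon+o(1)$. By (A.7),

$$V(I)\ge1-2\varepsilon-o(1), \tag{A.10}$$

uniformly as $K\to\infty$.

*Step 5. In a sound system every subset has few matches.* Let the system be $\delta$-sound and let $|I|\le d\le2\rho K$. At most $d/r_0$ elements have more than $r_0$ labels in $I$. They meet at most a fraction $2\rho t/r_0$ of the blocks of each partition.

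Now give each $u$ an independent uniform label among those that it has in $I$, or an arbitrary label if it has none. A matched block that avoids the elements above stays matched with probability at least $r_0^{-2}$. Therefore

$$\operatorname{mat}(I)\le2\rho t/r_0+r_0^2\delta\le\varepsilon^2 .$$

*Step 6. Conclusion.* Run the selection algorithm on $\mathbf X$, and accept if $\operatorname{mat}(\hat I)>\varepsilon^2$. By Step 5, a $\delta$-sound system is never accepted.

For a satisfiable system, (3.1), Lemma A.2 and Step 3 give $\theta^2EV(\hat I)\le c+o(1)$. This holds also when all components are retained, since the term $1-\theta^2$ cancels. If the acceptance probability were at most $\varepsilon$, then (A.10) would give $\theta^2EV(\hat I)\ge\theta^2-3\varepsilon-o(1)$. For large $K$ this contradicts (A.9).

A constant number of repetitions therefore distinguishes the two cases. Since $k\sim K$ and $p=O(kn_0)$, either running time in the theorem contradicts the claim. □

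### A.4. Proof of Theorem 3.3

For (a), we may restrict predictors to the ball of radius $\sqrt p$. The loss then lies in $[0,4p]$, so each answer determines $h(J)$ within $4p\tau$. Minimizing these approximate values costs at most $8p\tau$. Now use Theorem 3.1(b) and the continuity of $\Phi$.

For (b), choose rationals $\theta,\varepsilon\in(0,1)$ with $c<\theta^2(1-\varepsilon)^2$ and $\theta^2<\Pi$. Put $C=\Psi(\theta^2)\in(0,\log2)$ and

$$\eta=\tfrac15\big[(1-\alpha)\log q-(\rho-\alpha)C\big]>0.$$

Let $\nu$ be a law on $\mathbb Z_q$ with full support and $H(\nu)=\log q-C$. Set

$$N_0=\lceil e^{sH(\nu)+2\eta k}\rceil,\qquad b=\Big\lfloor\frac{k\log q-sH(\nu)-3\eta k}{\log2}\Big\rfloor .$$

Then

$$b\log2-dC=(k-s)\log q-(d-s)C-3\eta k+O(1)=2\eta k+O(1). \tag{A.11}$$

In particular, $b$ is of order $k$.

*Step 1. A short list that imitates independent noise.* Draw $N_0$ independent vectors from $\nu^{\otimes k}$. Fix $s$ coordinates, and let $\Delta$ be the total variation distance between the empirical law of the list on those coordinates and $\nu^{\otimes s}$. The set

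$$\mathcal T=\{z:\nu^{\otimes s}(z)\ge e^{-sH(\nu)-\eta k}\}$$

has at most $e^{sH(\nu)+\eta k}$ elements. By Hoeffding's inequality its complement has mass at most $e^{-\delta_1k}$, for some $\delta_1>0$. The Cauchy–Schwarz inequality gives

$$E\Delta\le e^{-\delta_1k}+\tfrac12\sqrt{|\mathcal T|/N_0}\le e^{-\delta_1k}+e^{-\eta k/2}.$$

Changing one vector changes $\Delta$ by at most $1/N_0$. By the bounded differences inequality,

$$P(\Delta>E\Delta+e^{-\eta k/2})\le\exp(-2e^{\eta k}).$$

There are at most $2^k$ sets of coordinates. So, for some $\delta>0$ and all large $k$, we can fix a list whose marginals on at most $s$ coordinates are all within $e^{-\delta k}$ of the product law.

*Step 2. A code for this noise.* Let $\mathcal N$ be the set of vectors $\xi+(\zeta,\dots,\zeta)$, with $\xi$ in the list and $\zeta\in\mathbb Z_q$. Choose a map $x:\{0,1\}^b\to\mathbb Z_q^k$ uniformly at random. Let $M$, $\xi$ and $\zeta$ be independent and uniform, with $\xi$ drawn from the list. The probability that $x(M)+\xi+(\zeta,\dots,\zeta)$ lies in $x(z)+\mathcal N$ for some $z\ne M$ is at most

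$$2^bqN_0/q^k\le2qe^{-\eta k}.$$

Fix a map $x$ for which this bound holds.

*Step 3. The distributions.* For an integer $n_1$, let $\mathbf G$ consist of

$$G_{u,a}=x_u(M)+\xi_{u,a}+\zeta,\qquad u\le k,\ a\le n_1,$$

where $\zeta$ is uniform, and $M$, $\zeta$ and the array $(\xi_{u,a})$ are independent. Under $P_0$ the $\xi_{u,a}$ are iid with law $\nu$. For $\sigma\in\{1,\dots,n_1\}^k$, the law $P_\sigma$ differs only in that $(\xi_{u,\sigma_u})_{u\le k}$ is drawn uniformly from the list. Write $S_\sigma=\{(u,\sigma_u):u\le k\}$.

Because of $\zeta$, each $G_{u,a}$ is independent of $M$. Define $\mathbf X$ by (A.5). By Lemma A.2, all these laws have the same matrix $A$, with $l=O(k)$, and $A\mathbf X$ is a function of $\mathbf Y$. By Step 2 and (A.7), $V(S_\sigma)=o(1)$ under $P_\sigma$.

If $|J\cap S_\sigma|\le s$, Step 1 shows that the laws of $(M,\mathbf Y,\mathbf X(J))$ under $P_0$ and $P_\sigma$ are within $e^{-\delta k}$. Under $P_0$ and given $\zeta$, every coordinate of $\mathbf X$ is an observation as in Lemma A.1, with the same constant $C$. By (A.11), $\gamma(I)=o(1)$ under $P_0$, uniformly over $|I|\le d$. Hence, under $P_\sigma$,

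$$V(I)\ge1-\varepsilon-o(1)\quad\text{whenever }|I|\le d\text{ and }|I\cap S_\sigma|\le s. \tag{A.12}$$

These estimates, as $k\to\infty$, are uniform in $n_1$ and $\sigma$.

*Step 4. The search misses $S_\sigma$.* Under $P_\sigma$, answer a query $J$ according to $P_0$ if $|J\cap S_\sigma|\le s$, and truthfully otherwise. These answers are admissible.

Let $\sigma$ be uniform, and first run the search with all answers taken from $P_0$. Its queries and its output are then independent of $\sigma$. A fixed set $J$ satisfies

$$P(|J\cap S_\sigma|>s)\le(|J|/n_1)^{s+1}.$$

Recall that $s+1\le k$. Once $p^{1/(4k)}\ge d$, the probability that some query, or the output, meets $S_\sigma$ in more than $s$ elements is at most

$$(p^{s+1/2}+1)\,p^{1/4}\,n_1^{-s-1}.$$

For fixed $k$ we have $p=O(n_1)$, so this is below $\varepsilon$ for all large $n_1$. Outside this event, the run under $P_\sigma$ is the same run. By (A.6) and (A.12), averaging over $\sigma$,

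$$E\big[h(\hat I)-h(S_\sigma)\big]/p\ge\theta^2(1-\varepsilon)^2-o(1)>c$$

for large $k$. Some $\sigma$ therefore satisfies the same inequality. □

*Proof of Remark 3.5.* For $s\ge1$, let $r$ be the least integer with $q^r>\binom k{s-1}q^{s-1}$. Choose $k$ columns in $\mathbb F_q^r$ successively, each outside the span of any $s-1$ or fewer earlier columns. Any $s$ columns are then independent. A uniform vector of the row space is therefore exactly uniform on any $s$ coordinates. The size $N_0$ of this space satisfies

$$\log N_0\le k\big(\alpha\log q+H_2(\alpha)+o(1)\big).$$

For $s=0$, use the zero space.

Repeat the proof with this space as the list, with $\nu$ uniform, with $\theta^2$ below the new threshold, and with $b=\lfloor(k\log q-\log N_0-\eta k)/\log2\rfloor$. For small $\eta>0$ and large $k$ we still have $b\log2-dC\ge\eta k$. The answers in Step 4 are now exact. □

### A.5. Proof of Corollary 3.4

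For (a), use Theorem 3.1(c) with $q=\lceil\sqrt\rho\,\rceil$, together with $\Phi(x)\le2x$.

For (b), take $q=\lfloor\sqrt\rho/\log\rho\rfloor$. As $\rho\to\infty$ we have $\Pi\sim(1-\alpha)\rho^{-1}\log\rho$ and $q\sqrt\Pi\to0$. So, for large $\rho$, we have $c_-<\Pi$, and $\theta(q-1)\le L$ whenever $\theta^2<\Pi$.

Both lower-bound proofs compare the output only with one set $S$ of $k$ coordinates of $\mathbf G$. It remains to check that this set is $L$-smooth. The function

$$z\mapsto E(U_j|\mathbf X(S)=z)=\sqrt m\,\theta\,E(\chi_j(M)|\mathbf X(S)=z)$$

is bounded by $\sqrt m\,\theta$. Distinct grid points are at distance at least $2/(q-1)$ in the supremum norm. The function is therefore Lipschitz with constant $\sqrt m\,\theta(q-1)$, and it extends to the cube with the same constant. The vector of these $l$ functions has Lipschitz constant at most $\sqrt{lm}\,\theta(q-1)\le L\sqrt p$. □

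### A.6. Proof of Theorem 4.1

*Step 1. Histograms.* Let $(\mathbf X_j,W_j)$, $j\ge1$, be iid copies of $(\mathbf X,W)$, with $W\in\{1,\dots,N\}$. For a sequence $w$ of labels, put

$$c_r(w)=\frac{\sum_{j<r}A\mathbf X_j1\{w_j=w_r\}}{1+\sum_{j<r}1\{w_j=w_r\}} .$$

Condition on $\mathbf W=(W_j)_j$. Suppose that $W_r=a$ and that this label has occurred $n_a$ times before. Let $m_a$ and $v_a$ be the mean and the total variance of $A\mathbf X$ given $W=a$. Since $v_a+\|m_a\|^2\le T$, the conditional mean of $\|A\mathbf X_r-c_r(\mathbf W)\|^2$ is

$$v_a+\frac{n_av_a+\|m_a\|^2}{(n_a+1)^2}\le v_a+\frac T{n_a+1}.$$

The variable $n_a$ is binomial, so $E\,(n_a+1)^{-1}\le1/(rP(W=a))$. Therefore

$$E\|A\mathbf X_r-c_r(\mathbf W)\|^2\le D(W)+TN/r. \tag{A.13}$$

To bound the risk of $\hat F_0$, condition on the indices and apply (A.13) with the sign vector as label and $r=n+1$. Then average over the indices and use (A.2), with $S_0=\emptyset$ and $d$ draws.

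*Step 2. A decoder for any prior.* If $\log N\ge(d+1)\log2$, then $\hat F_N=0$ satisfies (4.1). Otherwise the tangent to $\Phi$ gives numbers $\lambda>0$ and $\Gamma$ such that

$$T\,\Phi(R/(d+1))\le\lambda R+\Gamma\quad\text{for all }R\ge0,\quad\text{with equality at }R=\log N. \tag{A.14}$$

Let $\mathbb B$ be the closed ball of radius $\sqrt T$ in $\mathbb R^l$. For a finitely supported probability $\pi$ on $\mathbb B$, define

$$\ell_\pi(x)=-\lambda\log\sum_z\pi(z)e^{-\|Ax-z\|^2/\lambda}.$$

Let $O=(O_1,\dots,O_d)$ be the indices and signs of Section A.1, and write $E_x$ for expectation when $\mathbf X=x$. We claim that some function $F_\pi$ with values in $\mathbb B$ satisfies

$$E_x\|Ax-F_\pi(O)\|^2\le\ell_\pi(x)+\Gamma\quad\text{for every }x\in[-1,1]^p. \tag{A.15}$$

To see this, give $\mathbf X$ an arbitrary law on the cube. Given $\mathbf X=x$, draw $\widetilde W$ from

$$\pi_x(z)=\pi(z)e^{(\ell_\pi(x)-\|Ax-z\|^2)/\lambda}.$$

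Writing KL for the Kullback–Leibler divergence, we have

$$E\,\ell_\pi(\mathbf X)=E\|A\mathbf X-\widetilde W\|^2+\lambda\,E\,\mathrm{KL}(\pi_{\mathbf X}\|\pi)\ge D(\widetilde W)+\lambda\,\mathsf I(\widetilde W;\mathbf X).$$

By (A.2) and (A.14), the function $F(O)=E(A\mathbf X|O)$ satisfies (A.15) on average over this law.

As $O$ takes finitely many values, the functions $F$ form a compact convex set of finite dimension. The quantity $E_x\|Ax-F(O)\|^2-\ell_\pi(x)$ is continuous in $(F,x)$ and convex in $F$. The minimax theorem [24] now gives (A.15). We take the solution of least Euclidean norm, which depends measurably on the atoms and weights of $\pi$.

*Step 3. Learning the prior.* Put $\Delta_0=1$ and

$$\Delta_j=N^{-j}\sum_{w\in\{1,\dots,N\}^j}\exp\Big(-\frac1\lambda\sum_{r\le j}\|A\mathbf X_r-c_r(w)\|^2\Big).$$

For each $w\in\{1,\dots,N\}^{j+1}$, place at the point $c_{j+1}(w)\in\mathbb B$ the mass

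$$\Delta_j^{-1}N^{-j-1}\exp\Big(-\frac1\lambda\sum_{r\le j}\|A\mathbf X_r-c_r(w)\|^2\Big).$$

This defines a probability $\pi_j$ that depends only on $\mathbf X_1,\dots,\mathbf X_j$. It satisfies

$$\ell_{\pi_j}(\mathbf X_{j+1})=-\lambda\log(\Delta_{j+1}/\Delta_j).$$

Let $\hat\pi=(n+1)^{-1}\sum_{j=0}^n\pi_j$ and $\hat F_N=F_{\hat\pi}(O)$. Since $\ell_\pi$ is convex in $\pi$,

$$E\,\ell_{\hat\pi}(\mathbf X)\le\frac1{n+1}\sum_{j=0}^nE\,\ell_{\pi_j}(\mathbf X_{j+1})=-\frac{\lambda}{n+1}E\log\Delta_{n+1}.$$

Keep only the term $w=(W_1,\dots,W_{n+1})$ in $\Delta_{n+1}$, and apply (A.13). This gives

$$E\,\ell_{\hat\pi}(\mathbf X)\le\lambda\log N+D(W)+\frac{TN}{n+1}\sum_{r=1}^{n+1}\frac1r .$$

By (A.15), $\mathcal R(\hat F_N)\le E\,\ell_{\hat\pi}(\mathbf X)+\Gamma$. The equality in (A.14) yields (4.1). □
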